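Claude

*Autonomous unpublished manuscript*

Statistics

# Recovering a convex potential from the invariant law under general stationary noise

**Abstract**

We study the equation $dX_t=-\nabla U(X_t)\,dt+dN_t$ in $\mathbb R^d$, where $N$ is any càdlàg process with stationary increments and known law. We prove that an invariant law determines, on its support, the gradient of a strictly convex $U$, among all integrable convex $C^1$ potentials. This yields a drift estimator which uses only the occupation measure and has no bandwidth. Suppose that $N$ is a fractional Brownian motion of index $H$, that $U$ is uniformly convex, that $\nabla U$ has $\beta\ge1$ bounded derivatives, and that $2\le d\le 2\beta+2+1/H$. Then, up to logarithms, the estimator is minimax for a pathwise loss for every $H$. For $H\le1/2$ it is also minimax in $L^2$ of the invariant law, with rate $T^{-\beta/(2\beta+d-2+1/H)}$.

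**Résumé**

**Reconstruction d'un potentiel convexe à partir de la loi invariante sous un bruit stationnaire général.** Pour un bruit à accroissements stationnaires de loi connue, une loi invariante détermine, sur son support, le gradient d'un potentiel strictement convexe, parmi les potentiels convexes intégrables de classe $C^1$. Nous en tirons un estimateur de la dérive, dont nous étudions la vitesse dans le cas fractionnaire.

## Version française abrégée

Lorsque le bruit de (1) n'est pas blanc, l'équation de Kolmogorov ne relie plus la dérive à la loi invariante. Nous la remplaçons, pour les potentiels convexes, par l'inégalité (2), qui conduit à l'estimateur (6). Sous des hypothèses de convexité uniforme et de régularité, la Section 2 donne des bornes supérieures et inférieures du risque pour un bruit fractionnaire. La Section 3 établit la convergence presque sûre pour un bruit ergodique de carré intégrable.

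## 1. Identification and estimation of the trend coefficient

Consider an $\mathbb R^d$-valued process satisfying
$$dX_t=S(X_t)\,dt+dN_t,\qquad S=-\nabla U. \tag{1}$$
The potential $U$ is unknown. The noise $(N_t)_{t\in\mathbb R}$ is càdlàg, with $N_0=0$, stationary increments and a known law. A solution is *stationary* if the law of $(X_{t+\cdot},N_{t+\cdot}-N_t)$ does not depend on $t$. The law of $X_0$ is then an *invariant law* for $U$.

For Wiener noise, Bianchi [2] estimates $S$ through the invariant density $f$, using $S=\nabla f/(2f)$. Recent identification results [17,19] also rest on the Kolmogorov equation. For fractional noise [9], or the coloured noise of active particles [8], no closed equation for $f$ is available in general, and it is not clear that $f$ still determines $S$.

Panloup, Tindel and Varvenne [18] estimate a drift parameter under fractional noise by matching invariant laws, and take identifiability as a hypothesis. To our knowledge it has been checked only for special families, such as small perturbations of linear drifts [10,18]. The nonparametric results known to us concern scalar drifts with $H>1/2$, as in [4], or the invariant density itself [1]. They do not give the minimax rate for the drift.

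The following result settles identifiability for strictly convex potentials, whatever the noise.

**Proposition 1.1.** *Let $U,V$ be convex and $C^1$, with invariant laws $\mu_U,\mu_V$ under which $g=U-V$ is integrable. Then*
$$\int (U-V)\,d(\mu_V-\mu_U)\ge0. \tag{2}$$
*If $U$ is strictly convex and equality holds, in particular if $\mu_U=\mu_V$, then $\nabla U=\nabla V$ on the support of $\mu_U$.*

*Proof.* Realize the two stationary solutions $X,Y$ with the same noise, conditionally independent given $N$. The pair is stationary, and $Z=X-Y$ is absolutely continuous with $\dot Z=-\nabla U(X)+\nabla V(Y)$. By convexity, both brackets in
$$\mathcal B=[U(Y)-U(X)+\nabla U(X)\cdot Z]+[V(X)-V(Y)-\nabla V(Y)\cdot Z]$$
are nonnegative. Moreover
$$\frac1T\int_0^T\mathcal B_t\,dt=\frac1T\int_0^T\big(g(Y_t)-g(X_t)\big)dt-\frac{|Z_T|^2-|Z_0|^2}{2T}.$$
The last term tends to zero in probability. By the ergodic theorem, $\mathcal B_0$ and $g(Y_0)-g(X_0)$ have the same conditional expectation given the invariant $\sigma$-field. So the left side of (2) equals $\mathbb E\mathcal B_0\ge0$.

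If it vanishes and $U$ is strictly convex, then $Z\equiv0$. Hence $\int_0^t\nabla g(X_u)\,du=0$ for all $t$, and $\nabla g(X_0)=0$ a.s. by right-continuity. ∎

The pattern of adding two convexity inequalities is borrowed from Henderson's theorem [11], optimal transport [3] and mean field games [15]. For a frozen force $N_t=tG$, the proposition is the uniqueness of the Brenier map from $\mu_U$ to the law of $G$.

For estimation, fix an integer $\beta\ge1$ and $0<\lambda<L$. Let $\mathcal U$ be the class of $C^1$ potentials such that, with derivatives in the weak sense:

(A1) $U(0)=0$, $|\nabla U(0)|\le L$ and $\lambda I\le\nabla^2U\le LI$;

(A2) the partial derivatives of orders $3,\dots,\beta+1$ are bounded by $L$.

This class is convex, and compact in $C^1_{\rm loc}$. From now on we assume:

(N) $\mathbb E\sup_{0\le t\le1}|N_t|^2<\infty$.

Under (A1), two solutions with the same noise approach each other at rate $e^{-\lambda t}$. Starting from time $-\infty$ therefore gives the unique stationary solution $X^U$, a function of the past increments of $N$. The process $O_t(N)=\int_{-\infty}^te^{u-t}(N_t-N_u)\,du$ solves (1) for $S(x)=-x$. Subtracting it and using Gronwall's lemma gives
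$$|X^U_t|\le C(1+\bar O_t(N)),\qquad |X_t^U(N+h)-X_t^U(N)|\le C\bar O_t(h), \tag{3}$$
where $\bar O_t=|O_t|+\int_{-\infty}^te^{\lambda(u-t)}|O_u|\,du$.

Define the *pathwise loss* $D(U,V)=(\mathbb E|X_0^U-X_0^V|^2)^{1/2}$. It is the error made by running the system with $V$ in place of $U$. In the proof above we now have $\mathcal B\ge\lambda|Z|^2$, so
$$\lambda D(U,V)^2\le\int g\,d(\mu_V-\mu_U),\qquad g=U-V. \tag{4}$$
Write $\dot Z=-\nabla g(X)-(\nabla V(X)-\nabla V(Y))$. Integrating this identity, or multiplying it by $Z$ and taking expectations, gives respectively
$$\mathbb E\Big|\int_0^\tau\nabla g(X^U_t)\,dt\Big|^2\le(2+L\tau)^2D^2,\qquad \lambda D\le\|\nabla g\|_{L^2(\mu_U)}. \tag{5}$$

We observe $X^U$ on $[0,T]$ and put $\hat\mu_T=T^{-1}\int_0^T\delta_{X^U_t}dt$. Our estimator is $S_T=-\nabla U_T$, where $U_T\in\mathcal U$ satisfies
$$\int(V-U_T)\,d(\mu_{U_T}-\hat\mu_T)\le0\qquad\text{for all }V\in\mathcal U. \tag{6}$$
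The left side is affine in $V$, continuous in $U_T$ by (5), and zero when $V=U_T$. On a compact convex set these properties guarantee a solution, by Ky Fan's inequality [7]. The solution set has a closed graph, and we take a measurable selection. Combining (4) with (6) for $V=U$ gives
$$\lambda D(U,U_T)^2\le\int(U-U_T)\,d(\hat\mu_T-\mu_U). \tag{7}$$

For Wiener noise, (6) is the log-concave likelihood projection of [6], restricted to $\mathcal U$. For a frozen force it is the semi-dual method of [12]. We do not address its numerical solution.

## 2. Mean-square behavior under fractional noise

In this section $N=B$ is a $d$-dimensional fractional Brownian motion of index $H\in(0,1)$:
$$B_t=\int\big(k(t-u)-k(-u)\big)dW_u,\qquad k(u)=c_Hu^{H-1/2}1_{u>0}.$$
Its Cameron–Martin space contains every path with a compactly supported Lipschitz derivative. Such paths steer (1) from the minimum of $U$ to any point. By (3) and the Gaussian support theorem, $\mu_U$ has full support. Thus $U\mapsto\mu_U$ is injective on $\mathcal U$. Put
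$$s=\frac1{2H},\qquad K_T=T^{1/(2\beta+2s+d-2)},\qquad \varepsilon_T=K_T^{-\beta-s}+T^{H-1}. \tag{8}$$

**Proposition 2.1.** *If $2\le d\le2\beta+2+1/H$, there is $C$ such that, for large $T$ and all $U\in\mathcal U$,*
$$\mathbb E\,D(U,U_T)^2\le(\log T)^C\varepsilon_T^2,\qquad \mathbb E\|S_T-S\|^2_{L^2(\mu_U)}\le(\log T)^C\varepsilon_T^{2\beta/(\beta+s)}.$$

**Proposition 2.2.** *Let $d\ge2$. There is $C$ such that, for large $T$, all estimators $\tilde U\in\mathcal U$ and $\tilde S$ based on the whole path on $[0,T]$ satisfy*
$$\sup_{U\in\mathcal U}\mathbb E\,D(U,\tilde U)^2\ge(\log T)^{-C}\varepsilon_T^2,\qquad \sup_{U\in\mathcal U}\mathbb E\|\tilde S-S\|^2_{L^2(\mu_U)}\ge(\log T)^{-C}K_T^{-2\beta}.$$

The bounds for $D$ match for every $H$. The $L^2$ bounds match when
$$2H-1\le\frac{d-2}{2\beta+d-2+1/H}, \tag{9}$$
in particular for all $H\le1/2$. When (9) fails, a gap remains in $L^2$. For $H=1/2$ we recover the exponent $\beta/(2\beta+d)$ of [5], which is that of [2] when $\beta=2$.

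The proof also shows that the inverse of $U\mapsto\mu_U$ is Hölder continuous for the Wasserstein distance.

**Proposition 2.3.** *For $d\ge1$ and $0<\vartheta<\beta/(\beta+1/H)$, there is $C$ such that*
$$\|\nabla U-\nabla V\|_{L^2(\mu_U)}\le C\,W_2(\mu_U,\mu_V)^\vartheta\qquad\text{for all }U,V\in\mathcal U.$$

*Conventions.* Let $\ell=\log T$, with $T$ large. We write $x\lesssim y$ for $x\le C\ell^Cy$. The letter $\eta$ denotes *negligible* quantities, that is, $O(T^{-A})$ for every $A$. All bounds are uniform over $\mathcal U$, and $\|\cdot\|_a$ is the $L^2$ Sobolev norm of order $a$.

Two laws are *comparable* if $P(E)\le CP'(E)+\eta$ and $P'(E)\le CP(E)+\eta$ for all events $E$. In that case, Cauchy–Schwarz applied to $(P-CP')_+$ gives $P\Phi\le CP'\Phi+\eta\,(P\Phi^2)^{1/2}$ for $\Phi\ge0$.

By (3), the supremum of $|X|=|X^U|$ over a unit interval has Gaussian tails.

The first lemma uses the splitting of the noise into history and innovation, as in [9,16].

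**Lemma 2.4.** *There are a negative power $\delta$ of $\ell$ and, for each $U$, a probability density $q$ such that, with $r=\delta^H$,*
$$q(x+y)\le e\,q(x)+\eta\qquad\text{for }|y|\le r\ell^2, \tag{10}$$
*and the laws of $X$ and $\xi+B$ on $[0,\delta]$ are comparable, where $\xi\sim q$ is independent of $B$.*

*Proof.* Define $M_1,M,\delta$ by
$$M_1^{1-H}=\ell^4,\qquad M^H=\ell^4M_1^H,\qquad \delta^{1-H}=\ell^{-4}/M.$$
The process $\tilde X_t=X_{\delta t}/r$ has drift $b(y)=-\delta^{1-H}\nabla U(ry)$. It is driven by a fractional Brownian motion, again denoted by $B$. Let $(\mathcal F_t)$ be the filtration of the increments of the corresponding $W$.

For $|t|\le1$ put $R_t=\int_{-\infty}^{-M_1}(k(t-u)-k(-u))\,dW_u$. Let $R^*$ be a copy of $R$ independent of $W$. Then $B'=B-R+R^*$ is a fractional Brownian motion on $[-1,1]$, independent of $\mathcal F_{-M_1}$. We can write
$$\tilde X_t=m+\zeta+G+B'_t+E_t,$$
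where $m$ is $\mathcal F_{-M}$-measurable and
$$\zeta=\int_{-M}^{-M_1}k(-u)\,dW_u,\quad G=\int_{-M_1}^0k(-u)\,dW_u,\quad E_t=\int_{-M}^tb(\tilde X_u)\,du+R_t-R_t^*.$$

*Removing $E$.* Fix $\gamma\in((H-\frac12)_+,H)$. Off a negligible event:

- $|b(\tilde X)|\le C\delta^{1-H}\ell$ on $[-M,1]$;
- the $\gamma$-Hölder seminorm of $b(\tilde X)$ on $[-1,1]$ is at most $C\delta\ell$;
- the $C^2$ norms of $R$ and $R^*$ are at most $CM_1^{H-1}\ell$.

Hence $\|E\|_{C^{1+\gamma}[-1,1]}\le C\ell^{-3}$ there.

Let $\theta$ be smooth, zero near $-1$ and one on $[0,1]$. The Abel equation $\int_{-1}^tk(t-u)v_u\,du=\theta(t)E_t$ is solved by a fractional derivative of order $H+\frac12$. So $v$ is adapted to the filtration enlarged by $R^*$, and $|v|\le C\|E\|_{C^{1+\gamma}}$. Set $v=0$ once $|v|$ has reached $1/\ell$, which happens with negligible probability.

Since $G+B_t'=\int_{-M_1}^tk(t-u)\,dW_u+R_t^*$, replacing $W$ by $W+\int v$ turns $m+\zeta+G+B'$ into $\tilde X$ on $[0,1]$, off a negligible event. The Girsanov density has bounded second moment and lies in $[e^{-1},e]$ except with probability $O(e^{-c\ell^2})$. The two processes therefore have comparable laws.

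*Removing $G$.* The vector $\zeta\sim\mathcal N(0,\sigma^2I)$, with $\sigma\asymp M^H$, is independent of $(m,G,B')$. Off a negligible event, $|G|\le\sigma/\ell$. The density of $\zeta$ at $z+y$ is at most $e$ times its value at $z$ whenever $|z|\le\sigma\ell$ and $|y|\le\sigma/\ell$. So deleting $G$ gives a comparable law.

Finally, $m+\zeta$ is independent of $B'$. Take $\xi=r(m+\zeta)$. The same Gaussian bound gives (10), because $\sigma/\ell\ge\ell^2$. ∎

Choose $0\le\psi\in C_c^\infty$ with $\sum_{i\in\mathbb Z^d}\psi(\cdot-i)=1$. Choose a ball $J$ containing $[0,1]^d$ and the support of $\psi$, and $\chi\in C_c^\infty$ equal to one within distance $1$ of $J$. Put
$$Q_i=r(i+[0,1)^d),\quad \psi_i=\psi(\cdot/r-i),\quad\chi_i=\chi(\cdot/r-i),\quad p_i=\mu_U(Q_i)+T^{-2}.$$
We use only indices with $|ri|\le2\ell$. Their number is $\lesssim1$. Dilation by $r$ and multiplication by $\psi_i$ or $\chi_i$ have norm $\lesssim1$ on each Sobolev space. Lemma 2.4 gives $q\lesssim p_i$ within distance $Cr\ell$ of $Q_i$.

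**Lemma 2.5.** *For $0<\tau\le2$ and bounded $\varphi$ supported in the support of $\chi_i$,*
$$\mathbb E\Big|\int_0^\tau\varphi(X_t)\,dt\Big|^2\lesssim\tau\big(p_i\|\varphi\|_{-s}^2+\eta\|\varphi\|_\infty^2\big). \tag{11}$$
*For $V\in\mathcal U$ and $g=U-V$,*
$$p_i\|\chi_i\nabla g\|_{-s}^2\lesssim D(U,V)^2+T^{-2}. \tag{12}$$

*Proof.* For (11), subdivide to reduce to $\tau\le\delta$, and replace $X$ by $\xi+B$. Off a negligible event $\sup_{[0,\delta]}|B|\le r\ell$, so only starting points with $q\lesssim p_i$ contribute. By Plancherel's formula,
$$\int\mathbb E\Big|\int_0^\tau\varphi(x+B_t)\,dt\Big|^2dx=c\int|\hat\varphi(\omega)|^2\iint_{[0,\tau]^2}e^{-|\omega|^2|t-u|^{2H}/2}\,dt\,du\,d\omega\le C\tau\|\varphi\|^2_{-s}.$$

For (12), first work on $[0,1]$. Let $\Lambda=a\int_0^1u^{H-1/2}dW_u+G_0$, with $G_0$ an independent standard normal vector. Choose $a$ so that $\operatorname{Cov}(B_t,\Lambda)=\frac12t^{2H}I$. Then $Y=B-\Lambda$ has the stationary covariance $(\sigma_0^2-\frac12|t-u|^{2H})I$, with $\sigma_0\ge1$.

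Let $x\in[0,1]^d$, let $\pi$ be the density of $\mathcal N(x,\sigma_0^2I)$, and let $w=\sum_nw_n$ be the Hermite expansion of $w\in L^2(\pi)$. Mehler's formula gives
$$\mathbb E\Big|\int_0^1w(x+Y_t)\,dt\Big|^2=\sum_n\|w_n\|_{L^2(\pi)}^2\iint\Big(1-\frac{|t-u|^{2H}}{2\sigma_0^2}\Big)^ndt\,du\ge c\sum_n\frac{\|w_n\|^2_{L^2(\pi)}}{(1+n)^s}.$$
The last sum is at least $c\|\chi w\|_{-s}^2$. By duality, this follows from
$$\sum_n(1+n)^s\|(\chi\varphi/\pi)_n\|^2_{L^2(\pi)}\le C\|\varphi\|_s^2.$$
For even integers $s$ this bound holds because the Ornstein–Uhlenbeck operator has order two and $\chi$ has compact support. Interpolation gives it for all $s\ge0$.

Now rescale $\Lambda$ and $Y$ to the interval $[0,\delta]$. Apply Lemma 2.4 to paths starting in the ball of radius $3\ell$, substitute $\xi=x-\Lambda$, and use (10) on the event $|\Lambda|\le r\ell$. We get
$$C\,\mathbb E\Big|\int_0^\delta\nabla g(X_t)\,dt\Big|^2+\eta\ge\int_{Q_i}q(x)\,\mathbb E\Big|\int_0^\delta\nabla g(x+Y_t)\,dt\Big|^2dx\gtrsim\|\chi_i\nabla g\|_{-s}^2\int_{Q_i}q.$$
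Since $p_i\le C\int_{Q_i}q+2T^{-2}$ and $\|\chi_i\nabla g\|_{-s}\lesssim1$, (12) follows from (5). ∎

*Proof of Proposition 2.3.* We have $\|\chi_i\nabla g\|_\beta\lesssim1$. Lemma 2.4, Sobolev interpolation and (12) give
$$\|\nabla g\|^2_{L^2(\mu_U)}\lesssim\sum_ip_i\|\chi_i\nabla g\|_0^2+\eta\lesssim(D^2+T^{-2})^{\beta/(\beta+s)}. \tag{13}$$
Here $T$ is a free parameter. Put $x=\|\nabla g\|_{L^2(\mu_U)}$ and $w=W_2(\mu_U,\mu_V)$, both of which are bounded. Taking $T=1/D$ when $D$ is small shows that $x\le C_aD^a$ for $0<a<\beta/(\beta+s)$. Taylor's formula in (4) gives $\lambda D^2\le xw+Lw^2/2$. So either $x\le w$ or $x^{2/a-1}\le Cw$. Choose $a$ close to $\beta/(\beta+s)$. ∎

In the next lemma, the long-memory term is not multiplied by the number of test functions.

**Lemma 2.6.** *Let $\varphi_1,\dots,\varphi_n$ have $C^1$ norms at most $T^C$, with $n\le T^C$. Suppose that $\mathbb E|\int_0^\tau\sum_za_z\varphi_z(X_t)\,dt|^2\le v|a|^2$ for all $a\in\mathbb C^n$ and $\tau\le2$. Then, for $1\le t\le2T$,*
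$$\sum_{z}\operatorname{Var}\Big(\int_0^t\varphi_z(X_u)\,du\Big)\lesssim v\,(nt+t^{2H})+\eta.$$

*Proof.* Let $\rho_1,\rho_2,\dots$ be the canonical correlations between the increments of $B$ on $[0,1]$ and on $m+[0,1]$. We claim that $\sum_j\rho_j\le Cm^{2H-2}$ for $m\ge C_0$.

In each coordinate, the covariance of the integrals of two step functions $\phi,\phi'$ is
$$H(2H-1)\iint\phi(u)\phi'(u')(m+u'-u)^{2H-2}du\,du'.$$
Expand the kernel in monomials $u^ju'^{j'}$. The coefficients are at most $C^{1+j+j'}m^{2H-2-j-j'}$ in modulus. We have $\mathbb E|\int\phi\,dB|^2=c\int|\hat\phi|^2|\omega|^{1-2H}d\omega$. For this norm the functional $\phi\mapsto\int\phi(u)u^jdu$ has norm at most $C^{1+j}$, as one sees by multiplying $u^j$ by a smooth cutoff and applying Plancherel. The covariance form is thus a sum of rank-one forms of total norm at most $Cm^{2H-2}$, which proves the claim.

The conditional expectation between the $L^2$ spaces of the two windows is the second quantization of the Gaussian projection [13, Chapter 4]. Its singular values are the products $\prod_j\rho_j^{n_j}$. On centered variables its trace norm is therefore $\prod_j(1-\rho_j)^{-1}-1\le Cm^{2H-2}$, if $C_0$ is large.

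Cut $[0,t]$ into equal blocks of length in $[1,2]$. On each block, replace $X$ by the solution started from $0$ a time $\ell^2$ earlier. By contraction the error is negligible in $L^2$. The centered integrals over block $j$ define an operator $A_j:\mathbb C^n\to L^2$ with $\|A_j\|^2\le2v+\eta$. They depend on a noise window of length at most $\ell^2+2$.

The sum over $z$ of the covariances between two blocks is $\operatorname{tr}(A_{j'}^*A_j)$. Its modulus is at most $n(2v+\eta)$. When $|j-j'|\ge C\ell^2$, self-similarity and the trace norm bound improve this to $C(2v+\eta)(|j-j'|/\ell^2)^{2H-2}$. Sum over $j$ and $j'$. ∎

*Proof of Proposition 2.1.* We first show that for $g=U-V$ there is a bounded constant $c_g$ such that $u_i=\psi_i(g-c_g)$ satisfies
$$p_i\|u_i\|_{1-s}^2\lesssim D^2+T^{-2},\qquad \|u_i\|_{\beta+1}\lesssim1. \tag{14}$$
The second bound follows from (A1) and (A2).

For the first, let $\kappa$ be a mollifier rescaled to the ball of radius $r$. Put $\bar g=g*\kappa$, $c_g=\int\bar g\,d\mu_U$ and $a_i=\|\chi_i\nabla g\|_{-s}$. On $r(i+J)$, each derivative of $\bar g$ of positive order is $\lesssim a_i$. Also
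$$g(x)-\bar g(x)=\int\kappa(y)\int_0^1y\cdot\nabla g(x-ty)\,dt\,dy.$$
This is a convolution of $\nabla g$ with a kernel supported in the ball of radius $r$, whose Fourier transform is $\lesssim(1+|\omega|)^{-1}$. Hence $\|u_i\|_{1-s}\lesssim a_i+|\bar g(x)-c_g|$ for every $x\in Q_i$.

A Cameron–Martin path of norm one satisfies $|h_t-h_u|\le|t-u|^H$. By (3), $X_0$ is thus Lipschitz in Cameron–Martin directions. The Gaussian Poincaré inequality gives
$$\int|\bar g-c_g|^2d\mu_U\le C\int|\nabla\bar g|^2d\mu_U\lesssim\sum_jp_ja_j^2+\eta.$$
Square the bound on $\|u_i\|_{1-s}$, integrate it over $x\in Q_i$ against $\mu_U$, and use (12). This proves (14).

Now take $V=U_T$ and $\nu=\hat\mu_T-\mu_U$. Expand $u_i$ in a Fourier series on a cube of side $2\pi$ centered at $ri$. Its periodic and Euclidean Sobolev norms are equivalent, since its support stays away from the boundary. The partial sum over $|z|_\infty\le T$ has uniform error $\lesssim T^{-2}$. Thus (7) gives
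$$D^2\lesssim\sum_i\sum_{|z|_\infty\le T}|\hat u_i(z)|\,|\nu(\chi_ie^{\mathrm iz\cdot x})|+T^{-2}+\mathcal R,$$
where $\mathcal R=\int_{|x|>\ell}(1+|x|^2)\,d(\hat\mu_T+\mu_U)$ has negligible expectation.

For dyadic $K$, let $\Xi_{i,K}^2$ be the sum of $|\nu(\chi_ie^{\mathrm iz\cdot x})|^2/p_i$ over $K\le1+|z|_\infty<2K$. By (11), Lemma 2.6 applies to these functions with $v\lesssim p_iK^{-2s}$ and $n\le CK^d$. Therefore
$$\mathbb E\,\Xi_{i,K}^2\lesssim K^{-2s}\big(K^d/T+T^{2H-2}\big). \tag{15}$$
Use the first bound of (14) for $K\le K_T$ and the second for $K>K_T$. This yields
$$D^2\lesssim(D+T^{-1})\Sigma_1+\Sigma_2+T^{-2}+\mathcal R,$$
$$\Sigma_1=\sum_{i,\,K\le K_T}K^{s-1}\Xi_{i,K},\qquad\Sigma_2=\sum_{i,\,K_T<K\le T+1}K^{-\beta-1}\Xi_{i,K}.$$
By (15) and $d\ge2$,
$$(\mathbb E\Sigma_1^2)^{1/2}\lesssim K_T^{d/2-1}T^{-1/2}+T^{H-1}=\varepsilon_T.$$
By (15) and $d/2\le\beta+1+s$, we have $\mathbb E\Sigma_2\lesssim K_T^{-\beta-s}\varepsilon_T\le\varepsilon_T^2$. Hence $\mathbb ED^2\lesssim\varepsilon_T^2$. The $L^2$ bound follows from (13) and Jensen's inequality. ∎

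*Proof of Proposition 2.2.* Let $U_0=\lambda_0|x|^2/2$ with $\lambda<\lambda_0<L$. Let $\phi=\Delta^j\phi_0$, with $0\ne\phi_0\in C_c^\infty((0,1)^d)$ and $2j\ge s$. For an integer $K\in[K_T,T]$ and $\alpha\in\{0,1\}^{K^d}$ put
$$g_\alpha(x)=c\,K^{-\beta-1}\sum_{z\in\{0,\dots,K-1\}^d}\alpha_z\phi(Kx-z),\qquad U_\alpha=U_0+g_\alpha+c_\alpha\cdot x.$$
By Brouwer's theorem we can choose $|c_\alpha|\le\|\nabla g_\alpha\|_\infty$ so that $w=\nabla g_\alpha+c_\alpha$ is centered under $\mu_{U_\alpha}$. For small $c$, all these potentials belong to $\mathcal U$.

Write $X=X^{U_\alpha}$. Interpolating between the orders $0$ and $-2j$ gives $\|\nabla g_\alpha\|_{-s}\le CK^{-\beta-s}$. So (11) and Lemma 2.6 give
$$\mathbb E\Big|\int_0^\tau w(X_t)\,dt\Big|^2\lesssim K^{-2\beta-2s}\big(\tau+\tau^{2H}1_{\tau\ge1}\big),\qquad\tau\le2T. \tag{16}$$

*Relative entropy.* The difference $Z=X-X^{U_0}$ solves $\dot Z=-\lambda_0Z-w(X)$, so $|Z|+|\dot Z|\le CK^{-\beta}$. Let $\theta$ be a smooth unimodal cutoff with bounded derivatives, equal to one on $[0,T]$ and zero outside $[-1,T+1]$. Then $X^{U_0}+\theta Z$ equals $X$ on $[0,T]$. It solves the equation for $U_0$ with noise $B+h$, where $\dot h=\theta'Z-\theta w(X)$ is adapted.

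By Girsanov's theorem, the relative entropy of the law $P_\alpha$ of the observation with respect to $P_0$ is at most half the expected squared Cameron–Martin norm of $h$. By Plancherel, that squared norm is a constant times
$$\int_0^\infty\tau^{-2-2H}\int_{\mathbb R}|h_{t+2\tau}-2h_{t+\tau}+h_t|^2\,dt\,d\tau.$$
The term $\theta'Z$ contributes $O(1)$. For the other term, $t$ ranges over an interval of length $T+2+2\tau$, and there are two cases.

- For $\tau\le K^{-2s}$, the mean square of the second difference is at most $CK^{2-2\beta}\tau^{2+2H}$, since $w$ is $CK^{1-\beta}$-Lipschitz.
- For larger $\tau$, write $\theta=\int_0^11_{\theta>a}\,da$ and apply (16) to intervals of length at most $\min(\tau,T+2)$.

Integrating in $\tau$ gives
$$\mathrm{KL}(P_\alpha,P_0)\lesssim1+TK^{2-2\beta-2s}.$$
This is $o(K^d)$ for $K=\lceil K_T\ell^{C'}\rceil$ with $C'$ large.

*Separation.* The Varshamov–Gilbert lemma provides $e^{cK^d}$ indices, including $0$, whose drifts are $cK^{-\beta}$-separated in $L^2([0,1]^d)$. The constants $c_\alpha$ do not reduce the separation, since they are orthogonal to the gradients $\nabla g_{\alpha'}$. Fano's inequality [20, Theorem 2.5] bounds the maximal quadratic risk in this norm from below by $cK^{-2\beta}$.

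The law $\mu_{U_0}$ is a nondegenerate Gaussian and $|Z|\le r/2$. So $\mu_{U_\alpha}$ gives mass at least $cr^d$ to each ball of radius $r$ centered in the cube. Lemma 2.4 then gives $q\ge c$ on the cube. Projecting the values of $\tilde S$ onto a large fixed ball can only reduce its error there, and comparability transfers the lower bound to $L^2(\mu_{U_\alpha})$. This proves the second assertion.

By (13) and Jensen's inequality, it follows that $\sup_U\mathbb ED(U,\tilde U)^2\gtrsim K_T^{-2\beta-2s}$.

Finally compare $U_0$ with $U_0+a\cdot x$. Here $Z=-a/\lambda_0$, so $D=|a|/\lambda_0$. The same construction with a cutoff $\theta_1(t/T)$ bounds the relative entropy by $C|a|^2T^{2-2H}$. Le Cam's two-point bound with $|a|=cT^{H-1}$ gives the remaining term of $\varepsilon_T$. ∎

## 3. Almost sure behavior under ergodic noise

Consistency requires neither Gaussian noise nor a mixing rate.

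**Proposition 3.1.** *Assume (N), and that the increments of $N$ are ergodic. For every $U\in\mathcal U$, almost surely, $S_T\to S$ uniformly on compact subsets of the support of $\mu_U$. For fractional noise this support is $\mathbb R^d$.*

*Proof.* The process $X^U$ is a shift-equivariant function of the increments of $N$, hence ergodic. The class $\mathcal U$ is compact for locally uniform convergence and has the integrable envelope $C(1+|x|^2)$. The ergodic theorem and a finite-net argument give $\sup_{V\in\mathcal U}|\int V\,d(\hat\mu_T-\mu_U)|\to0$ a.s.

By (7), $D(U,U_T)\to0$. By the second inequality in (5), every limit point $V$ of $U_T$ in $C^1_{\rm loc}$ satisfies $D(U,V)=0$. So $\mu_V=\mu_U$, and Proposition 1.1 gives $\nabla V=\nabla U$ on the support. Compactness of $\mathcal U$ concludes the proof. ∎

The same proof applies when $\hat\mu_T$ is replaced by the empirical measure of an independent sample from $\mu_U$.

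## 4. Examples

*Interacting particles.* Let
$$dX_{k,t}=-\Big[\nabla F(X_{k,t})+\frac1n\sum_{l=1}^n\nabla G(X_{k,t}-X_{l,t})\Big]dt+dB_{k,t},\qquad k=1,\dots,n,$$
with $n\ge2$ and independent fractional Brownian motions of index $H$. Suppose $F$ is uniformly convex, $G$ is even and convex, and both have bounded Hessians. The system in [2] corresponds to quadratic $G$ and $H=1/2$.

For two such systems, the left side of (2) involves only the laws of the $X_k$ and of the differences $X_k-X_l$. If these agree, the total potentials differ by a constant. Taking all positions equal identifies $\nabla F$, and then moving one particle identifies $\nabla G$. Thus the one-particle and pair-displacement laws determine both forces. This extends the uniqueness theorems of [11,14] to these nonequilibrium convex systems.

*The gradient condition is needed.* In $\mathbb R^2=\mathbb C$ with fractional noise, the drift $-(1+\mathrm i)x$ has an isotropic Gaussian invariant law. So does $-\kappa x$, with variance proportional to $\kappa^{-2H}$. The two laws agree for one value of $\kappa$.

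*Convexity cannot be dropped for general noise.* In $\mathbb C$, let $\dot N_t=\sqrt2\,e^{\mathrm i(t+\Theta)}$ with $\Theta$ uniform on $[0,2\pi]$. Take two confining radial potentials whose radial derivatives at $|x|=1$ are $+1$ and $-1$. They admit the stationary solutions $X_t=\dot N_t/(\mathrm i\pm1)$, both uniformly distributed on the unit circle. Whether convexity can be dropped for fractional noise with $H\ne1/2$ is not settled here.
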